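# Occam's Razor Can Trap Thompson Sampling over Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the graph of a causal bandit is unknown, the Bayesian approach is to average over graphs and let the posterior direct exploration. Existing regret guarantees for this approach are averages over the prior. In this paper, we study its regret on a fixed causal model. We consider Thompson sampling with the exact posterior and uniform tie-breaking, on strictly positive discrete networks with a binary reward, atomic interventions, and no hidden variables. Our priors include the usual Dirichlet ones. The regret is controlled by an integer $k$, the Occam gap: the largest number of parameters that another graph can save while reproducing the distributions of a set of suboptimal arms. We bound the expected regret by $T^{k/2}$ times a model-dependent polylogarithmic factor, and show that the exponent $\min\{k/2,1\}$ cannot be lowered for any $k\ge1$. Almost every model has $k=0$. However, for every $k\ge3$ there are faithful three-variable models on which the algorithm, with positive probability, settles forever on a suboptimal arm. This holds for every prior in our class and every fixed amount of observational data. Five binary variables also suffice for such a trap. On faithful models, order $\log T$ observational samples restore polylogarithmic regret, and this order is necessary in general. Finally, a decomposable correction of the structure prior, combined with a tempered likelihood, achieves $O(\log T)$ regret on every strictly positive model.

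## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms and tries to earn nearly as much as the best of them. In the causal bandit problem of Lattimore et al. (2016), the arms are interventions on a common causal model, so each experiment also carries information about experiments that were not performed.

Using this information requires the causal graph, which is rarely available. Huang & Zhou (2023) proposed to maintain a posterior over graphs, started from observational data and updated after every experiment. They bounded the Bayesian regret under two assumptions on the posterior. They left open both a careful study of that posterior and the question of how discrete arms should share information. The exact posterior over graphs and parameters is the canonical Bayesian way to share it. We ask whether this posterior explores enough on the particular model that the learner faces.

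A variant of the farming example used in both papers shows the difficulty. Suppose that a wet field almost always gives a good harvest, whichever of four fertilizers is applied. On a dry field, one fertilizer does slightly better still, and the others do poorly. A farmer who irrigates for $t$ seasons sees no link between fertilizer and yield. Her marginal likelihood therefore favors deleting that edge, which saves three parameters, by a factor of about $t^{3/2}$. Deleting it also asserts that fertilizer is irrelevant on dry fields, about which those seasons say nothing. Since $\sum_t t^{-3/2}<\infty$, she may stop entertaining the edge altogether. We show that this failure survives the exploration that the algorithm continues to perform, and we determine its worst-case cost.

### 1.1 Related Work

Frequentist guarantees with an unknown graph are available for algorithms that search for the parents of the reward (Lu et al., 2021; Konobeev et al., 2023), that select adjustment sets by confidence intervals (Zhao & Zhou, 2025), or that bypass the graph (Shahverdikondori et al., 2026). Posterior sampling over causal structures was proposed by Ortega & Braun (2014). Its regret analyses are Bayesian (Huang & Zhou, 2023; Mutti et al., 2024), in the style of Russo & Van Roy (2014), and so give no guarantee at a specified model.

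At a fixed instance, Thompson sampling has logarithmic regret for independent Bernoulli arms (Agrawal & Goyal, 2012) and for finitely supported priors that charge the truth (Gopalan et al., 2014). Known failures come from improper priors for Gaussian arms (Honda & Takemura, 2014), approximate inference (Phan et al., 2019), or high dimension (Hamidi & Bayati, 2020). Our failure is permanent, and it occurs with exact inference and a proper, well-specified prior in fixed dimension. Incomplete learning is classical for discounted Bayesian agents (Rothschild, 1974), but our learner does not discount.

The dimension penalty in the marginal likelihood is due to Schwarz (1978). Yang (2005) showed that consistent model selection conflicts with minimax-rate estimation, and our lower bound is a sequential relative of that conflict. Our upper bound uses prior-mass ratios in the manner of Ghosal et al. (2000), and our lower bound uses a change of measure in the manner of Lai & Robbins (1985). Our main examples are context-specific independences (Boutilier et al., 1996).

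### 1.2 Our Contributions

We work with strictly positive discrete models, and our constants depend on the model and the prior.

- We bound the regret of Thompson sampling over graphs by $T^{k/2}$ up to logarithms, without assuming faithfulness (Theorem 1). To our knowledge, this is its first regret bound at a fixed model.
- We show that the exponent is sharp in the worst case, and that linear regret occurs on faithful models (Theorem 2). If the covariates have at least four levels, such models exist on *every* graph in which the reward is childless and has at least two parents.
- We show that order $\log T$ observational samples are sufficient, and in general necessary, to protect faithful models (Theorem 3).
- We give a corrected sampler with logarithmic regret (Theorem 4).

Section 2 fixes notation and Section 3 introduces the Occam gap. Section 4 contains the regret analysis, Section 5 the correction, and Section 6 a discussion. Proofs are in Appendix A.

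## 2 Preliminaries

Each variable $X_i$, $i=1,\dots,p$, takes values in $\{0,\dots,r_i-1\}$, where $r_i\ge2$. The reward $Y=X_p$ is binary, and the other variables are called covariates. A *model* $M$ consists of a directed acyclic graph (DAG) $\mathcal G$ and a *row* $\theta_{i,z}$ for each node $i$ and each configuration $z$ of its parents $\mathbf{Pa}_i^{\mathcal G}$. The row is the conditional distribution of $X_i$ given $z$, and it has $r_i-1$ free parameters. A model is *positive* if all entries of all rows are positive. The true model $P$ is positive and has graph $\mathcal G^*$.

The action set $\mathcal A$ consists of all $K$ interventions $do(X_j=x)$ with $j<p$. A *regime* is either an arm or passive observation, which we denote by $0$. We write $M_b$ for the joint distribution under regime $b$. For a positive model and $b=do(X_j=x)$,

$$M_b(\mathbf x)=M_0(\mathbf x)\big/M_0(X_j=x\mid \mathbf{pa}_j^{\mathcal G})\qquad\text{whenever }x_j=x. \tag{1}$$

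We regard $M_b$ as a distribution on these configurations only. Let $\mu_b(M)=M_b(Y=1)$, $\mu_b=\mu_b(P)$, and $\mu^*=\max_{b\in\mathcal A}\mu_b$.

We call $P$ *faithful* if, whenever $X_j$ and $X_i$ are d-connected given $\mathbf X_S$ in $\mathcal G^*$, every event $\{X_j=x\}$ is dependent on $X_i$ given $\mathbf X_S$ under $P_0$. This is the usual notion for binary variables, and it implies the usual notion in general.

**Assumption 1.** *The prior $\Pi$ gives positive probability to every DAG. Given the DAG, the rows are independent, and each has a continuous positive density on the open simplex.*

This assumption holds throughout. It covers the Bayesian Dirichlet equivalent uniform prior.

The learner starts with $n_0$ independent samples from $P_0$. In round $t$, *Thompson sampling* (TS) draws a model $M$ from the posterior given all data so far. It pulls an arm $a_t$ chosen uniformly among the maximizers of $\mu_b(M)$, and then observes all variables. Its regret is

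$$R_T=\mathrm E\sum_{t=1}^T(\mu^*-\mu_{a_t}),$$

where $P$ is fixed and the expectation includes the observational data.

## 3 The Occam Gap

**Visible Parameters**. Every row is *visible* under regime $0$. The row $\theta_{i,z}$ is visible under $do(X_j=x)$ if $i\ne j$ and $z$ does not give $X_j$ a value other than $x$. The distribution $M_b$ is a polynomial in the rows visible under $b$, and if $M_b$ is positive, these rows are its conditionals. For a set $B$ of regimes, let $d_{\mathcal G}(B)$ be the number of free parameters in the rows of $\mathcal G$ that are visible under some $b\in B$.

We say that $\mathcal G$ *fits* $B$ if some model $M$ on $\mathcal G$ has $M_b=P_b$ for all $b\in B$.

**Definition 1.** *The Occam gap of $P$ is*

$$k=\max\{d_{\mathcal G^*}(B)-d_{\mathcal G}(B):\ B\text{ is a set of suboptimal arms and }\mathcal G\text{ fits }B\}.$$

**Occam Factors**. Let $n=(n_b)$ list the sample sizes of all regimes. Let $n(i,z)$ be the largest $n_b$ among the regimes under which $\theta_{i,z}$ is visible, and put $B_u=\{b:n_b>u\}$. The dimension penalty of $\mathcal G$ is

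$$W_n(\mathcal G)=\prod_{i,z}\big(1+n(i,z)\big)^{-(r_i-1)/2}=\exp\Big\{-\frac12\int_0^\infty d_{\mathcal G}(B_u)\frac{du}{1+u}\Big\}. \tag{2}$$

The second equality holds because $n(i,z)>u$ exactly when the row is visible under a member of $B_u$.

The following heuristic explains our exponent. During $T$ pulls of suboptimal arms, a wrong graph can gain a factor $T^{k/2}$ over the true one. To keep the true graph from being drawn for $T$ rounds, it needs a factor $T$. When $k\le2$, misleading data supply the remaining likelihood ratio with probability about $T^{k/2-1}$. A loss of order $T$ with this probability gives regret $T^{k/2}$.

**Small Gaps**. Two propositions limit what a wrong graph can save.

**Proposition 1.** *Let $\mathcal S$ be an affine subspace of codimension $q$ in the parameter space of $\mathcal G^*$. For Lebesgue-almost every positive $P\in\mathcal S$, every $\mathcal G$ that fits a set $B$ of regimes satisfies $d_{\mathcal G}(B)\ge d_{\mathcal G^*}(B)-q$. In particular, almost every model on $\mathcal G^*$ has $k=0$.*

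**Proposition 2.** *If $P$ is faithful, $0\in B$, and $\mathcal G$ fits $B$, then $d_{\mathcal G}(B')\ge d_{\mathcal G^*}(B')$ for every $B'\subseteq B$.*

The condition $0\in B$ is essential, because an intervention can hide a dependence that is present in the observational distribution.

## 4 Regret Analysis

### 4.1 Upper Bound

**Theorem 1.** *Let $P$ be positive with Occam gap $k$, and fix $n_0$. There is a constant $C$, depending on $P$, $\Pi$, and $n_0$, such that TS satisfies*

$$R_T\le C\,T^{k/2}(\log T)^C\qquad\text{for all }T\ge3.$$

*If $k\le1$, then almost surely only $O(\log T)$ of the first $T$ pulls are suboptimal.*

By Proposition 1, the regret is polylogarithmic for almost every model on every graph.

### 4.2 Lower Bound

Suppose that $Y$ is childless in $\mathcal G^*$ and has $X_1$ and $X_2$ among its parents. Call the outcome $Y=0$ a *failure*, and consider reward tables of the form

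$$P(Y=0\mid z)=\begin{cases}\varepsilon\,\psi(z)&\text{if }z_1=1,\\ \varepsilon'&\text{if }z_1\ne1,\ z_2=1,\\ \phi_z&\text{otherwise,}\end{cases} \tag{3}$$

where $0<\varepsilon\le1/8$, $\varepsilon'\in[\varepsilon/4,\varepsilon/2]$, and each $\phi_z\in[1/4,3/4]$. We use two families, each with an integer $h$.

- **Family I.** The rest of the graph and the positive rows of the covariates are arbitrary, $\psi\equiv1$, and $h=\min_{2\le i<p}(r_i-1)$.
- **Family II.** There are five binary variables, and all four covariates are parents of $Y$. The variables $X_1,X_3,X_4$ are fair coins without parents. The parents of $X_2$ are $X_3$ and $X_4$, and $P(X_2=0\mid x_3,x_4)$ is $3/4$ if $x_3=x_4=0$ and $1/2$ otherwise. Here $\psi=1/\{2P(x_2\mid x_3,x_4)\}$ and $h=3$.

In both families, the arm $a=do(X_1=1)$ fails with probability $\varepsilon$. It is suboptimal, because $a^+=do(X_2=1)$ fails less often. Indeed, the failure probability of $a^+$ is a proper mixture of $\varepsilon$ and $\varepsilon'$ in Family I, and it is $5\varepsilon/8+\varepsilon'/2\le7\varepsilon/8$ in Family II.

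**Theorem 2.** *Fix $\delta>0$, and fix the graph and covariate rows in either family. There is $\varepsilon_0>0$, depending only on these, with the following property. For every table (3) with $\varepsilon\le\varepsilon_0$ and every prior satisfying Assumption 1, there are $c,C>0$ such that, for all $n_0\ge0$ and $T\ge1$:*

*(a) If $h\le2$, then $R_T\ge c\,e^{-Cn_0}\,T^{h/2-\delta}$.*

*(b) If $h\ge3$, then $R_T\ge c\,e^{-Cn_0}\,T$. Moreover, with probability at least $ce^{-Cn_0}$, TS pulls $a$ in all but $O(\log t)$ of the first $t$ rounds as $t\to\infty$, and the posterior probability of $\mathcal G^*$ tends to zero.*

**Proposition 3.** *Almost every member of either family is faithful. In Family I with graph $X_1\to Y\leftarrow X_2$, $r_1=2$, and $r_2=h+1$, almost every member has Occam gap exactly $h$.*

Combining these results with Theorem 1 and the trivial bound $R_T\le T$ gives the exact worst-case exponent.

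**Corollary 1.** *For each $k\ge1$ and each fixed $n_0$, the supremum of $\limsup_{T\to\infty}\log R_T/\log T$ over positive faithful models with Occam gap $k$ equals $\min\{k/2,1\}$.*

**Remark 1.** The models (3) form a null set, but at each finite horizon the failure extends to an open set. Fix $n_0$ in case (b). Perturbing the rows by at most $c'/\sqrt T$ changes the law of the first $T$ rounds by $O(c'^2)$ in Kullback–Leibler divergence. For small $c'$, Pinsker's inequality then keeps the regret at horizon $T$ above a constant multiple of $T$.

### 4.3 The Role of Observational Data

**Theorem 3.** *Let $P$ be positive and faithful. There is a constant $C$, depending only on $P$ and $\Pi$, such that if $T\ge3$ and $n_0\ge C\log T$, then TS satisfies $R_T\le C\{\log(T+n_0)\}^C$.*

Conversely, on the faithful models of Theorem 2(b), $n_0=o(\log T)$ leaves regret $T^{1-o(1)}$. On these models, logarithmically many observational samples separate nearly linear from polylogarithmic regret.

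## 5 Removing the Occam Factor

Formula (2) suggests a correction. With $n$ the current sample sizes and $\beta\in(0,1]$, *corrected TS* draws its model from the distribution proportional to

$$W_n(\mathcal G)^{-1}\,\{\text{likelihood of }M\}^{\beta}\;\Pi(dM). \tag{4}$$

The factor $W_n(\mathcal G)^{-1}$ is a product of terms that each involve one node and its parent set. Raising the likelihood to a power preserves Dirichlet conjugacy. With a modular structure prior and Dirichlet rows, (4) can therefore be handled by the usual algorithms for decomposable scores.

**Theorem 4.** *Let $P$ be any positive model, faithful or not, and fix $n_0$. There is a constant $C$, depending on $P$, $\Pi$, and $n_0$, such that for all $T\ge3$, corrected TS satisfies $R_T\le C(\log T)^C$ when $\beta=1$, and $R_T\le C\log T$ when $\beta=1/2$.*

**Remark 2.** Tempering alone does not remove the trap. Without the factor $W_n^{-1}$, Theorem 2(b) holds for every $\beta\in(0,1]$, with $\varepsilon_0$ depending also on $\beta$.

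## 6 Discussion

Averaging over graphs is reliable at almost every causal model, but faithfulness does not identify the models at which it is reliable. A learner that exploits an arm collects its data in one context, and the marginal likelihood then rewards simplicity in that context. In the worst case, each hidden parameter costs a factor $\sqrt T$, until the regret becomes linear.

Our results have several limits. They concern the exact posterior. The discrete implementation of Huang & Zhou (2023) updates each conditional reward posterior only from its own arm, and Theorem 2 makes no claim about it. Our constants, including the power of the logarithm, can be exponential in $p$, and the probability of a trap can be small. The exponent is sharp over the class of models with gap $k$, and individual models may do better. We have not decided whether exactly linear regret is possible when $k=2$. Gaussian networks and hidden variables are not treated.

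## A Proofs

We generate in advance an independent *tape* of i.i.d. samples for each regime, which the learner reads in order. We write $\|\cdot\|$ for the $\ell_1$ norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $T$, $n_0$, or the other sample sizes.

### A.1 The Occam Gap

*Proof of Proposition 1.* Fix $\mathcal G$ and $B$ with $d_{\mathcal G}(B)<d_{\mathcal G^*}(B)-q$. Let $\pi$ project the parameters of $\mathcal G^*$ onto those visible under $B$. Then $\pi(\mathcal S)$ is an affine space of dimension greater than $d_{\mathcal G}(B)$.

Suppose that $\mathcal G$ fits $B$ for a positive $P$. The visible rows of the fitting model are positive, and they determine $(P_b)_{b\in B}$. Taking conditionals then gives $\pi(P)$. Hence $\pi(P)$ lies in the image of a fixed smooth map on an open subset of $\mathbb R^{d_{\mathcal G}(B)}$. This image meets $\pi(\mathcal S)$ in a null set, whose preimage in $\mathcal S$ is null. There are finitely many pairs $(\mathcal G,B)$. $\square$

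*Proof of Proposition 2.* Let $P'$ be any positive model on $\mathcal G^*$. Since $P_0$ is Markov to $\mathcal G$ and faithful to $\mathcal G^*$, every d-separation of $\mathcal G$ holds in $\mathcal G^*$. Thus $P'_0$ is Markov to $\mathcal G$.

Let $do(X_j=x)\in B$. By (1),

$$P_0(X_j=x\mid\mathbf{Pa}_j^{\mathcal G})=P_0(X_j=x\mid\mathbf{Pa}_j^{\mathcal G^*}). \tag{5}$$

By faithfulness, the right side depends on every true parent, so $\mathbf{Pa}_j^{\mathcal G}\supseteq\mathbf{Pa}_j^{\mathcal G^*}$. Every descendant of $X_j$ in $\mathcal G^*$ is d-connected to $X_j$ given the true parents. By (5) and faithfulness, $\mathbf{Pa}_j^{\mathcal G}$ therefore contains no such descendant. The local Markov property now gives (5) for $P'$.

By (1), $\mathcal G$ fits $B$ for every positive $P'$. Proposition 1 with $q=0$ completes the proof. $\square$

### A.2 Likelihood and Prior Volume

Choose $\zeta>0$ smaller than each of the following:

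- half of every probability $P_b(\mathbf x)$;
- half of every positive gap $\mu^*-\mu_b$;
- $\min_{M\text{ on }\mathcal G}\max_{b\in B}\|M_b-P_b\|$, for every $\mathcal G$ and $B$ such that $\mathcal G$ does not fit $B$.

The last quantities are positive by compactness. Let $\hat P_b$ be the empirical distribution of the first $n_b$ entries of tape $b$. For $v\ge1$, define

$$D_n(M)=\sum_bn_b\|M_b-P_b\|^2,\qquad \mathcal N_n(v)=\Big\{M:D_n(M)\le\tfrac1v,\ \max_b\|M_b-P_b\|\le\zeta\Big\},$$

$$L_n=\sum_bn_b\,\mathrm{KL}(\hat P_b\|P_b),\qquad \mathcal L_n(M)=\exp\Big\{-\sum_bn_b\,\mathrm{KL}(\hat P_b\|M_b)\Big\}.$$

The likelihood is proportional to $\mathcal L_n$. In a model from $\mathcal N_n(v)$, every maximizing arm is optimal for $P$.

**Lemma 1.** *We have $\mathcal L_n\le\min\{1,e^{L_n-D_n/4}\}$ everywhere, and $\mathcal L_n\ge c\exp\{-L_n-C\sqrt{L_n/v}\}$ on $\mathcal N_n(v)$.*

*Proof.* Pinsker's inequality gives $\sum_bn_b\|\hat P_b-P_b\|^2\le2L_n$ and

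$$-\log\mathcal L_n\ge\tfrac12\sum_bn_b\|\hat P_b-M_b\|^2\ge\tfrac14D_n-L_n.$$

On $\mathcal N_n(v)$ we have $M_b\ge P_b/2$. By the Cauchy–Schwarz inequality,

$$-\log\mathcal L_n-L_n=\sum_bn_b\Big\{\mathrm{KL}(P_b\|M_b)+\Big\langle\hat P_b-P_b,\log\frac{P_b}{M_b}\Big\rangle\Big\}\le CD_n+C\sqrt{L_nD_n}.\qquad\square$$

**Lemma 2.** *For all $n$, all $v\ge1$, and all $\mathcal G$,*

$$\Pi\big(\mathcal G^*,\mathcal N_n(v)\big)\ge cv^{-C}W_n(\mathcal G^*),\qquad\Pi(\mathcal G,D_n\le v)\le Cv^CW_n(\mathcal G).$$

*The second probability is zero unless $\mathcal G$ fits $\{b:n_b\ge v/\zeta^2\}$.*

*Proof.* Suppose that every row of a model on $\mathcal G^*$ is within $c'/\sqrt{v(1+n(i,z))}$ of its true value. Since $M_b$ is Lipschitz in its visible rows, $\|M_b-P_b\|\le Cc'/\sqrt{v(1+n_b)}$. For small $c'$, the model lies in $\mathcal N_n(v)$. Multiplying the prior probabilities of these row events gives the first bound.

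Now suppose that $D_n(M)\le v$. If $n_b\ge v/\zeta^2$, then $\|M_b-P_b\|\le\sqrt{v/n_b}\le\zeta$, which proves the last claim. Each row visible under such a $b$ lies within $C\sqrt{v/n_b}$ of the corresponding conditional of $P_b$. It also lies in a fixed compact subset of the open simplex, where its prior density is bounded. A row with $n(i,z)\ge v/\zeta^2$ is thus confined to a set of prior probability at most $C\{v/(1+n(i,z))\}^{(r_i-1)/2}$. For the other rows this bound is trivial. Independence gives the second bound. $\square$

### A.3 Upper Bounds

Fix $T\ge3$ and put $\ell=\log(T+n_0)$. Let $\Pi_n$ be either $\Pi$ or the normalized version of $\Pi/W_n$, and let $\beta\in\{1/2,1\}$. The sampler draws from the distribution proportional to $\mathcal L_n^\beta\,d\Pi_n$. For a constant $A$, define

$$\Lambda_n=\Pi_n(D_n\le A\ell)\big/\Pi_n(\mathcal N_n(\ell)).$$

**Lemma 3.** *Let $A$ be sufficiently large. There are an event $\Omega$ and a random variable $L$, determined by the tapes, with $\Pr(\Omega^c)\le CT^{-2}$ and $\mathrm E[e^L\mathbb 1_\Omega]\le C\ell^C$. Given tapes in $\Omega$ and any past, in each round $t\le T$:*

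*(i) the sampled model has $D_n>A\ell$ with probability at most $T^{-3}$;*

*(ii) an optimal arm is pulled with probability at least $ce^{-\beta L}/\Lambda_n$.*

*Proof.* Order the outcomes of each regime, and generate each sample by asking in turn whether it equals the first outcome, the second, and so on. Each question is answered from its own independent Bernoulli tape. For such a tape $e$, with mean $q$ and running means $\hat q_s$, put $L^e=\max_{s\le T+n_0}s\,\mathrm{KL}(\hat q_s\|q)$. The chain rule gives $L_n\le L:=\sum_eL^e$.

The Bernoulli deviation inequality of Garivier (2013) states that, for $x>1$,

$$\Pr(L^e\ge x)\le 2\lceil x\ell\rceil\exp(1-x).$$

Let $\Omega$ be the event that every $L^e\le3\ell$. The inequality gives $\Pr(\Omega^c)\le CT^{-2}$. Integrating it gives $\mathrm E[\exp(L^e)\mathbb 1\{L^e\le3\ell\}]\le C\ell^3$. The bound on $\mathrm E[e^L\mathbb 1_\Omega]$ follows by independence.

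On $\Omega$ we have $L\le C\ell$, so Lemma 1 gives $\mathcal L_n\ge ce^{-L}$ on $\mathcal N_n(\ell)$. Since $e^{-C\ell}\le W_n\le1$, Lemma 2 gives $\Pi_n(\mathcal N_n(\ell))\ge e^{-C\ell}$. By Lemma 1, the probability in (i) is at most $e^{C\ell-A\ell/8}$, with $C$ independent of $A$. This proves (i).

Because $\mathcal L_n\le1$, the conditional probability of $\mathcal N_n(\ell)$ given $D_n\le A\ell$ is at least $ce^{-\beta L}/\Lambda_n$. Together with (i), this proves (ii). $\square$

Put $m=A\ell/\zeta^2$, and call a regime *saturated* when $n_b\ge m$. Call a round *irregular* if its sampled model has $D_n>A\ell$. Let $\tau$ be the number of rounds up to $T$ that begin with no optimal arm saturated. Let $\Lambda$ be the largest value that $\Lambda_n$ can take in such a round.

These $\tau$ rounds contain at most $K(m+1)$ optimal pulls. On $\Omega$, Lemma 3(ii) therefore gives $\mathrm E[\tau\mid\text{tapes}]\le C\ell e^{\beta L}\Lambda$.

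In a regular round, the sampled mean of every saturated arm is within $\zeta$ of its true mean. Once an optimal arm is saturated, a regular round can pull a suboptimal arm only if that arm is unsaturated. This happens at most $K(m+1)$ times. Consequently,

$$\mathrm E[\tau\mathbb 1_\Omega]\le C\ell^C\Lambda,\qquad R_T\le C\ell^C\Lambda. \tag{6}$$

For the logarithmic bounds, fix $n_0$ and apply this construction at each horizon $T'=4,8,16,\dots$. Call $T'$ *bad* if its event $\Omega$ fails, one of its rounds is irregular, or $\tau>T'/2$. If $T'$ is not bad, then in rounds $(T'/2,T']$ a suboptimal arm is pulled only while its count is below $C\log T'$. For dyadic $T$, the number of suboptimal pulls up to $T$ is thus at most

$$C\log T+\sum_{T'\text{ bad}}T'. \tag{7}$$

*Proof of Theorem 1.* Enlarge $A$, depending on $n_0$, so that $m>n_0$. By Lemma 2,

$$\Lambda_n\le C\ell^C\max\{W_n(\mathcal G)/W_n(\mathcal G^*):\mathcal G\text{ fits the set of saturated regimes}\}. \tag{8}$$

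Suppose that no optimal arm is saturated, and evaluate the ratio by (2). The range $u<m$ contributes a factor of at most $(1+m)^C$. For $u\ge m$, the set $B_u$ consists of saturated suboptimal arms. Hence $d_{\mathcal G^*}(B_u)-d_{\mathcal G}(B_u)\le k$, and $B_u$ is empty if also $u\ge T$. Thus $\Lambda\le C\ell^CT^{k/2}$, and (6) gives the regret bound.

If $k\le1$, Lemma 3, (6), and Markov's inequality give $\Pr(T\text{ is bad})\le C\ell^CT^{-1/2}$. This is summable over dyadic $T$. The Borel–Cantelli lemma and (7) give the last claim. $\square$

*Proof of Theorem 3.* Take $A$ independent of $n_0$. If $n_0\ge C\log T$ with $C$ large, then $n_0\ge m$, so regime $0$ is saturated. For every graph in (8) and every $u\ge m$, Proposition 2 gives $d_{\mathcal G^*}(B_u)\le d_{\mathcal G}(B_u)$. Hence $\Lambda\le C\ell^C$, and (6) applies. $\square$

*Proof of Theorem 4.* For the corrected prior, the factors $W_n$ in Lemma 2 cancel, so $\Lambda\le C\ell^C$. The case $\beta=1$ follows from (6).

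Let $\beta=1/2$. By Markov's inequality, $\Pr(\Omega,\ e^L>T^{3/2})\le C\ell^CT^{-3/2}$. On the rest of $\Omega$, each of the first $\tau$ rounds pulls an optimal arm with conditional probability at least $c\ell^{-C}T^{-3/4}$. The event $\tau>T/2$ requires at most $K(m+1)$ such pulls in $T/2$ rounds. By a Chernoff bound, this has probability $O(T^{-2})$. Thus $\Pr(T\text{ is bad})\le C\ell^CT^{-3/2}$, and the sum in (7) has finite expectation. $\square$

### A.4 Lower Bound

Call every arm other than $a$ and $a^+$ *poor*. We first construct a simpler model that arm $a$ cannot distinguish from the truth.

**Lemma 4.** *In either family, there are a positive model $Q$ with graph $\mathcal G_0$, a set $\mathcal E$ of DAGs containing $\mathcal G^*$, and a constant $\kappa\in(0,1)$ independent of the table (3), such that:*

*(i) $Q_a=P_a$, and $a$ is the only optimal arm of $Q$.*

*(ii) $Q_b(\mathbf x)\ge2\kappa\,\varepsilon^{\mathbb 1\{x_1=1,y=0\}}$ for every regime $b$. Under $P$, each poor arm fails with probability at least $\kappa$, and $P_{a^+}(X_1\ne1,Y=0)\ge\kappa\varepsilon$.*

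*(iii) If $\mathcal G$ fits a nonempty $B\subseteq\{0,a\}$ for $Q$, then $d_{\mathcal G}(B)\ge d_{\mathcal G_0}(B)+h\mathbb 1\{\mathcal G\in\mathcal E\}$.*

*(iv) In a positive model whose graph is outside $\mathcal E$, if $a^+$ is a maximizer, then so is some poor arm.*

*Proof.* In $Q$, let $X_1$ be a uniform source whose only child is $Y$. Let $Y$ have no other parent, and let it fail with probability $\varepsilon$ if $X_1=1$ and $1/2$ otherwise. Then $a$ is uniquely optimal. We write $\dim$ for the total number of parameters of a DAG.

*Family I.* Let $R=\{2,\dots,p-1\}$, and let $H$ be a DAG on $R$ of least dimension to which $P_a(\mathbf X_R)$ is Markov. Let $\mathcal G_0$ be the disjoint union of $H$ and $X_1\to Y$, and give $\mathbf X_R$ the law $P_a(\mathbf X_R)$. Under $P_a$, the reward is independent of $\mathbf X_R$, so $Q_a=P_a$. Let $\mathcal E$ consist of the DAGs in which $Y$ has a parent in $R$.

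If a positive product distribution is Markov to a DAG, then each factor is Markov to the corresponding induced subgraph. A fitting graph therefore has at least $\dim H$ parameters within $R$.

If $B=\{a\}$, it has at least one more visible parameter, for $Y$. If $0\in B$, then $X_1$ and $Y$ are dependent and must be adjacent, so their induced subgraph has $2r_1-1$ parameters. In each case the total is $d_{\mathcal G_0}(B)$. A parent of $Y$ in $R$ multiplies the number of visible rows of $Y$ by at least $h+1$, which proves (iii).

Outside $\mathcal E$, the mean of $a^+$ is an average, with positive weights, of the means of the arms $do(X_1=x)$. If $a^+$ is a maximizer, then so is $do(X_1=0)$. This proves (iv).

*Family II.* In $Q$, let $X_3,X_4$ be fair sources, and let $X_2$ have parents $Y,X_3,X_4$. Make $X_2$ a fair coin except at $(y,x_3,x_4)=(1,0,0)$, where it equals $0$ with probability $(3/4-\varepsilon/2)/(1-\varepsilon)\in(3/4,7/8)$. Multiplying out gives $Q_a=P_a$. We have $d_{\mathcal G_0}(\{a\})=11$ and $\dim\mathcal G_0=13$.

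Let $\mathcal E$ consist of the DAGs without the edge $Y\to X_2$. Outside $\mathcal E$, the variable $X_2$ is not an ancestor of $Y$, so $a^+$ ties with $do(X_2=0)$. This proves (iv).

Under $Q$, both marginally and given $X_1$, the variables $Y,X_3,X_4$ are independent, and $X_2$ is fair except at one configuration of them. By Bayes' rule, the conditional law of any one of these four variables given the other three depends on all three. Summing out one of $Y,X_3,X_4$ leaves a distribution of the same form on three variables.

Now take a topological order of a fitting graph. The last of the four variables has the other three as parents, so their induced subgraph has dimension at least $8+3=11$. If the graph is in $\mathcal E$, the last is not $X_2$. The second last then has the remaining two as parents, and the dimension is at least $8+4+2=14$. This proves (iii) for $B=\{a\}$. If $0\in B$, then $X_1$ cannot be isolated, which adds at least two parameters. This proves (iii) in that case too.

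In both families, the first part of (ii) follows from the displayed rows and $Q_b\ge Q_0$. Under $P$, the covariate laws are positive and do not depend on the table. Each poor arm allows the event $\{X_1\ne1,X_2\ne1\}$, and $a^+$ allows $\{X_1\ne1\}$. The remaining parts of (ii) then follow from (3). $\square$

*Proof of Theorem 2.* We may assume $\delta\le1/6$, and it suffices to prove (a) with $4\delta$ in place of $\delta$. Put

$$\gamma=\frac\kappa K,\qquad\eta=\frac{\delta}{K\log(3/\kappa)},\qquad\lambda=\log\frac1{2\varepsilon},$$

$$\omega=\max\{0,\,1-h/2+3\delta\},\qquad F(t)=\Big\lceil\frac{\omega\log t}{\lambda}\Big\rceil.$$

Choose $\varepsilon_0$ so that $\gamma\eta\lambda\ge6$ whenever $\varepsilon\le\varepsilon_0$. Note that $\omega\le1$, and that $\omega=0$ when $h\ge3$. From here on, constants may depend on the table and the prior.

**Change of measure.** Define a law $\mathbb Q$ by modifying two tapes. The observational samples are drawn from $Q_0$. The first $F(T)$ entries of tape $a^+$ are drawn from $P_{a^+}(\cdot\mid X_1\ne1,Y=0)$. By Lemma 4(ii), the true law $\mathbb P$ satisfies

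$$\mathbb P\ge e^{-Cn_0}(\kappa\varepsilon)^{F(T)}\,\mathbb Q. \tag{9}$$

When $\omega=0$, the law $\mathbb Q$ does not depend on $T$, and the argument below also applies with an infinite horizon. We work under $\mathbb Q$ until the last step.

**The evidence from regimes $0$ and $a$.** Apply Appendix A.2 with $Q$ in place of $P$. Let $n$ consist of the $n_0$ observational samples and $s$ samples of arm $a$, and write $\mathcal N=\mathcal N_n(1)$.

The observational part of $L_n$ has bounded expectation, since $\mathrm{KL}\le\chi^2$. The other part is $O(\log\log s)$ almost surely, by the law of the iterated logarithm. Hence, with probability at least $1/2$,

$$e^{3L_n}\le C(1+s)^\delta\qquad\text{for all }s\ge0.$$

We condition on tapes $0$ and $a$ that satisfy this bound.

Lemmas 1 and 2 give $\int_{\mathcal N}\mathcal L_n\,d\Pi\ge ce^{-2L_n}W_n(\mathcal G_0)$. For $v\ge1$, apply Lemma 2 and use Lemma 4(iii) in the range $u\ge v/\zeta^2$ of (2). Since $B_u$ is nonempty for $u<s$, we obtain

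$$\Pi(\mathcal G,D_n\le v)\le Cv^C\,W_n(\mathcal G_0)\,(1+s)^{-h\mathbb 1\{\mathcal G\in\mathcal E\}/2}.$$

Sum over the shells $v-1\le D_n<v$, $v=1,2,\dots$, using $\mathcal L_n\le e^{L_n-D_n/4}$. Note that $\mu_a(M)<1-2\varepsilon$ forces $D_n(M)\ge s\varepsilon^2$. The result is

$$\frac{\int_S\mathcal L_n\,d\Pi}{\int_{\mathcal N}\mathcal L_n\,d\Pi}\le C(1+s)^\delta\times\begin{cases}1&\text{for every }S,\\(1+s)^{-h/2}&\text{for }S=\{\mathcal G\in\mathcal E\},\\e^{-cs}&\text{for }S=\{\mu_a(M)<1-2\varepsilon\}.\end{cases} \tag{10}$$

**The evidence from the other arms.** At the start of round $t$, suppose that $a$ has been pulled $s$ times and the other arms $N=t-1-s$ times. Let $g$ of those $N$ samples have $X_1=1$ and $Y=0$. Let $f_b$ be the number of failures seen on arm $b\ne a$.

By Lemma 4(ii), the likelihood of these $N$ samples is at least $\kappa^N\varepsilon^g$ on $\mathcal N$. It is at most $1$ everywhere. If $b$ is a maximizer of $M$ and $\mu_a(M)\ge1-2\varepsilon$, it is at most $(2\varepsilon)^{f_b}$.

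Write $\Pi^t$ for the current posterior and put $\Gamma=\kappa^{-N}\varepsilon^{-g}(1+s)^\delta$. Then (10) gives

$$\Pi^t(b\text{ is a maximizer})\le C\Gamma\big\{e^{-\lambda f_b}+e^{-cs}\big\}, \tag{11}$$

$$\Pi^t(a^+\text{ is a maximizer},\ \mathcal G\in\mathcal E)\le C\Gamma\big\{(1+s)^{-h/2}e^{-\lambda f_{a^+}}+e^{-cs}\big\}, \tag{12}$$

$$\Pi^t(\mathcal G\in\mathcal E)\le C\Gamma(1+s)^{-h/2}. \tag{13}$$

**Entering the trap.** Let $t_0$ be a large constant, to be chosen below. As long as $N=0$, (10) gives $\Pi^t(\mathcal N)\ge c(1+s)^{-\delta}$. On $\mathcal N$, arm $a$ is the only maximizer. With a probability bounded below in terms of $t_0$, it is therefore the only maximizer in each of the first $t_0$ rounds. We condition on this event as well.

**Staying in the trap.** For each poor arm $b$, let $V_b$ count the past rounds in which $b$ was a maximizer of the sampled model. Let $V_+$ count the past rounds in which $a^+$ was pulled and the sampled graph was in $\mathcal E$. Sampled models are almost surely positive, so Lemma 4(iv) gives

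$$N\le V_++\sum_{b\text{ poor}}V_b. \tag{14}$$

All these counts are zero after round $t_0$.

A pull of an arm other than $a$ increases $g$ with conditional probability at most $2\varepsilon$. When a poor arm is a maximizer, it is pulled and fails with conditional probability at least $\gamma$. Hence

$$3^{-N}\varepsilon^{-g}\qquad\text{and}\qquad2^{-f_b}(1-\gamma/2)^{-V_b}\quad(b\text{ poor})$$

are nonnegative supermartingales starting from $1$. By Ville's inequality, with probability at least $0.9$ none of them ever exceeds $10K$. As long as none has,

$$\varepsilon^{-g}\le10K\cdot3^N,\qquad f_b\ge\gamma V_b/2-\log_2(10K). \tag{15}$$

Say that round $t>t_0$ *overflows* if either of the following occurs:

- a poor arm $b$ is a maximizer while $V_b\ge\eta\log t$;
- $a^+$ is pulled with a graph in $\mathcal E$ while $V_+\ge F(t)$.

Suppose that $t_0<t\le T$, that no earlier round has overflowed, and that (15) holds. Since $\omega/\lambda\le\eta$, every count on the right of (14) is at most $\eta\log t+1$. Thus $N\le K\eta\log t+K$. This gives $s\ge t/2$ when $t_0$ is large, and $\Gamma\le Ct^{2\delta}$ by the choice of $\eta$.

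By (11) and (15), an overflow of the first kind has conditional probability at most

$$Ct^{2\delta}\big(t^{-\gamma\eta\lambda/2}+e^{-ct}\big)\le Ct^{-2}.$$

If $V_+\ge F(t)$, the modified tape ensures $f_{a^+}\ge\min\{V_+,F(T)\}\ge F(t)$. By (12), an overflow of the second kind has conditional probability at most

$$Ct^{2\delta}\big(t^{-h/2-\omega}+e^{-ct}\big)\le Ct^{-1-\delta}.$$

These constants do not depend on $t_0$. Choose $t_0$ so that the two bounds sum to at most $0.1$ over $t>t_0$. With conditional probability at least $0.8$, no round up to $T$ overflows and (15) holds throughout.

**Conclusion.** We have found an event of $\mathbb Q$-probability at least $c$ on which arms other than $a$ are pulled at most $K\eta\log t+K$ times by round $t$, for every $t\le T$. On this event, $a$ is pulled at least $T/2$ times.

The condition $\gamma\eta\lambda\ge6$ implies $\log\{1/(\kappa\varepsilon)\}=\lambda+\log(2/\kappa)\le(1+\delta)\lambda$. Therefore (9) gives

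$$R_T\ge c\,e^{-Cn_0}\,T^{1-\omega(1+\delta)}.$$

For $h\le2$, the exponent is at least $h/2-4\delta$, which proves (a).

For $h\ge3$, we have $\omega=0$, so the exponent is $1$. The event extends to all rounds and has $\mathbb P$-probability at least $ce^{-Cn_0}$. On it, (13) gives $\Pi^t(\mathcal G^*)\le Ct^{2\delta-h/2}\to0$. This proves (b). $\square$

*Proof of Remark 2.* Raise all likelihoods to the power $\beta$. The shell sums still converge, so (10) is unchanged. In (11) and (12), $\lambda$ becomes $\beta\lambda$. For $h\ge3$, the rest of the proof applies once $\beta\gamma\eta\lambda\ge6$. $\square$

### A.5 Faithfulness of the Examples

*Proof of Proposition 3.* Meek (1995) proved that, for any DAG and finite state spaces of size at least two, almost every parameter value has no conditional independences beyond those given by d-separation. Suppose that a covariate $X_j$ is d-connected to a set of covariates $\mathbf X_J$ given covariates $\mathbf X_S$. Then some conditional covariance of indicators is nonzero for some parameter value. By relabeling levels,

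$$\mathrm{Cov}\big(\mathbb 1\{X_j=x\},\mathbb 1\{\mathbf X_J=\mathbf 0\}\mid\mathbf X_S=\mathbf 0\big) \tag{16}$$

is a nonzero rational function of the covariate rows, for every $x$.

In Family I, fix rows at which all these functions are nonzero, which excludes only a null set. In Family II, every covariate is a parent of $Y$, so we will need (16) only for single nodes $J$. The d-connected pairs are $X_2$ with $X_3$ or $X_4$, and $X_3$ with $X_4$ given $X_2$. For these pairs, (16) is nonzero by inspection.

Each remaining dependence required by faithfulness follows from the nonvanishing of a polynomial in $(\varepsilon,\varepsilon',\phi)$. It suffices to exhibit one point of this linear space where the polynomial is nonzero. We use the zero failure table and the table $\frac12\mathbb 1\{z=\mathbf 0\}$.

First, let $X_j$ be d-connected to $Y$ given $\mathbf X_S$, and let $J$ index the parents of $Y$ outside $S$. Under the second table, the covariance of $\mathbb 1\{X_j=x\}$ and $\mathbb 1\{Y=0\}$ given $\mathbf X_S=\mathbf 0$ is half of (16). If $j\in J$, it is nonzero by positivity. Otherwise $X_j$ is d-connected to $\mathbf X_J$ given $\mathbf X_S$, and it is again nonzero.

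Next, let $X_j$ and $X_i$ be d-connected given $(\mathbf X_S,Y)$. If they are d-connected given $\mathbf X_S$ alone, use the zero table and condition on $Y=1$.

If they are not, then both are d-connected to $Y$ given $\mathbf X_S$, by the composition and weak union properties of d-separation. Use the second table and condition on $\mathbf X_S=\mathbf 0$. The indicators $\mathbb 1\{X_j=x\}$ and $\mathbb 1\{X_i=0\}$ are uncorrelated with each other, and each is correlated with the binary variable $Y$. By the law of total covariance, they are correlated given some value of $Y$. This proves faithfulness for almost every member.

Finally, consider the three-variable family. The arm $a$ is suboptimal, and deleting $X_2\to Y$ gives a graph that fits $\{a\}$ and saves $h$ visible parameters. Hence $k\ge h$. The family has full dimension in the affine subspace on which the $h+1$ reward rows with $z_1=1$ are equal. That subspace has codimension $h$, so Proposition 1 gives $k\le h$ almost everywhere. $\square$
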